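# Almost linear time inexact block factorizations for two classes of indefinite matrices with a three-by-three block structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct spectrally equivalent Schur complement approximations of almost linear cost for two classes of three-by-three block systems.

The first class lives on an arbitrary graph of bounded degree with $N$ vertices. Its primal blocks have polynomially bounded inverses and are spectrally equivalent to the unweighted graph Laplacian plus arbitrary nonnegative diagonal matrices. Its constraint is a short-range incidence matrix with arbitrarily scaled columns. For every fixed $\delta>0$, we solve these systems to accuracy $\varepsilon$ in $O(N^{1+\delta}\log(1/\varepsilon))$ operations, whatever the inf-sup constant, the diagonal entries and the scalings. The class contains staggered-grid Stokes–Brinkman flow of constant viscosity on every grid domain, with independent drag coefficients in the coordinate directions. We show that no symmetric M-matrix preconditions its Schur complement uniformly.

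The second class is finite difference Poisson control on a cube of dimension at least two. Its observation block is any weighted graph Laplacian plus a nonnegative diagonal matrix. The algorithms are randomized, and operations are counted in exact arithmetic.

**Key words.** three-by-three block structure, preconditioner, Schur complement, multilevel method, Stokes–Brinkman equations

**AMS subject classifications.** 65F08, 65F10, 65F50, 65Y20

## 1. Introduction

We study the cost of solving the linear system

$$
Ku=\begin{pmatrix}A&B^T&0\\ B&-E&C^T\\ 0&C&D\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=b. \tag{1.1}
$$

Here $A$ is symmetric positive definite (SPD), $D$ is symmetric positive semidefinite (SPS), and $E$ is a nonnegative diagonal matrix, often zero. Elimination in the given order, when possible, produces the pivots $A$, $-S$ and $M_S$, where

$$
S=E+BA^{-1}B^T,\qquad M_S=D+CS^{-1}C^T. \tag{1.2}
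$$

If $D$ is SPD, one may instead eliminate $y$ last. This gives the Schur complement

$$
\mathcal S=E+\mathcal B\mathcal A^{-1}\mathcal B^T,\qquad \mathcal A=\operatorname{diag}(A,D),\qquad \mathcal B=(B\ \ C^T). \tag{1.3}
$$

For $E=0$, Song and Huang [22] build eight preconditioners from approximations to $A$, $S$ and $M_S$. They bound the preconditioned eigenvalues in terms of the quality of these approximations. Bounds for block diagonal preconditioners are given in [3, 21]. Such results do not say whether good approximations can be had cheaply. In the tests of [22] with $D\ne0$, the last pivot is $D+C\widehat S^{-1}C^T$, where $\widehat S$ approximates $S$, and this matrix is generally dense.

Song and Huang write the Stokes equations with one velocity component in $A$ and the other in $D$. Their ordering suggests letting these two blocks vary independently. This happens when the drag depends on the direction, or when an interior point method imposes bounds on individual unknowns. We ask whether the pivots can then be approximated at nearly the cost of a multiplication by $K$.

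For flow problems, the classical Schur complement approximations are the pressure mass matrix and its combination with a pressure Laplacian [4]. The former can be poor in complicated domains, and condition numbers above $10^5$ are reported in [17]. Robustness of combined approximations has been proved for slender domains [20] and periodic arrays of pillars [25]. Spectral coarse spaces [9] handle rough Brinkman coefficients, but their dimension depends on the coefficients.

For Poisson control, [16, 19] treat observation on the whole domain. Limited observation leads to a fourth-order block that contains the observation operator [15], and this block still has to be inverted.

Graph Laplacians can be inverted in nearly linear time [13, 24], but several slightly larger classes are as hard as general linear systems [14]. For the classes considered here, the best general bounds known to us come from nested dissection on meshes. They are $O(N^{\omega/2})$ in two dimensions and $O(N^{2\omega/3})$ in three, where $\omega>2$ is an admissible exponent for matrix multiplication. On general graphs, Krylov methods take $O(N^2)$ operations in exact arithmetic. Nested dissection is combined with preconditioning in [12] for certain trusses.

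Theorem 4.3 reduces the exponent to $1+\delta$ for every system satisfying Assumption 2.1. No geometric, separator or inf-sup hypothesis is made. Corollary 5.1 supplies the corresponding pivots for the eight preconditioners of [22]. Theorem 5.2 treats the last pivot of Poisson control on a cube.

The method truncates each term of a sum of matrices separately, at a threshold that decreases from level to level. Its ingredients have earlier sources:

- Truncation is the parallel sum of Anderson and Duffin [1].
- Recursive Chebyshev preconditioning comes from [2, 24].
- Preconditioning with well-connected clusters and added hub vertices appears in [11].
- We use approximate Gaussian elimination [7, 13] and expander decomposition [5] as subroutines.

What we add is the truncated hierarchy and the observation that its costs balance on every graph of bounded degree. At threshold $k^{-2}$, the coarse matrix can be applied in about $N/k$ operations, and it is needed about $k$ times.

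We write $X\preceq Y$ if $Y-X$ is SPS, and $X\simeq Y$ if $c^{-1}Y\preceq X\preceq cY$. All constants, including those in $O(\cdot)$, are computable and depend only on the fixed parameters $q$, $d$ and $\delta$ below. The symbol $\widetilde O$ also hides powers of $\log N$. We put $\|v\|_X^2=v^TXv$. A *grounded Laplacian* is a graph Laplacian with nonnegative weights plus a nonnegative diagonal matrix.

Operations on real numbers, including elementary functions and random draws, have unit cost. Randomness is used only in the set-up. It is used polynomially many times, each time with failure probability $N^{-a}$ for a constant $a$ of our choice. Hence all steps succeed with probability at least $1-1/N$, and we argue on that event.

Section 2 describes the first class and the form of the preconditioners. Section 3 contains the lemmas and a multilevel theorem. Section 4 proves the main result, and Section 5 treats the pivots (1.2). Examples are in Section 6 and conclusions in Section 7.

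## 2. The general form of the systems and preconditioners

**Assumption 2.1.** Let $q$ be a fixed positive integer. We are given a connected graph $\mathcal G$ with $N\ge2$ vertices and degrees at most $q$. The vector $(x,z)$ consists of $r\le q$ fields, each with one entry per vertex, and $z$ may be empty. Let $T$ be block diagonal with $r$ copies of the unweighted Laplacian of $\mathcal G$.

**(A1)** The matrix $\mathcal A$ has at most $qN$ nonzero entries, $\mathcal A\succeq N^{-q}I$, and

$$
q^{-1}\mathcal A\preceq T+\Gamma+\Sigma\preceq q\mathcal A .
$$

Here $\Sigma$ is a given nonnegative diagonal matrix. The given matrix $\Gamma$ satisfies $0\preceq\Gamma\preceq qI$ and couples only entries at the same vertex.

**(A2)** Each entry of $y$ is attached to a vertex, with at most $q$ entries per vertex. Each column of $\mathcal B$ has at most two nonzero entries, and if there are two, their sum is zero. Nonzero entries couple only unknowns whose vertices are at distance at most $q$.

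**(A3)** The matrix $E+\mathcal B\mathcal B^T$ is nonsingular.

No further bounds are imposed on the entries of $\Sigma$, $E$ or $\mathcal B$. Condition (A3) says exactly that $K$ is nonsingular.

For an SPS matrix $X$ and $t>0$, define the *truncation*

$$
X^{[t]}=tX(X+tI)^{-1}=tI-t^2(X+tI)^{-1}.
$$

Diagonalizing $X$ gives

$$
v^TX^{[t]}v=\min_w\{\|w\|_X^2+t\|v-w\|^2\} \tag{2.1}
$$

and

$$
X^{[s]}\preceq X^{[t]}\preceq (t/s)X^{[s]}\quad(0<s\le t),\qquad X^{[t]}\preceq tI. \tag{2.2}
$$

Moreover, $X^{[1]}\simeq X$ if $\|X\|=O(1)$.

**Definition 2.2.** Fix a number of levels $J=O(1)$. Let $\theta>1$, $\Lambda\ge1$, $\tau>0$ and $t_j=\theta^{-2j}$. A *hierarchy* consists of SPD matrices $H_0,\dots,H_J$ of the same order and matrices $P_0,\dots,P_J$ with orthonormal columns. We require that $P_0$ is square and that $\operatorname{range}P_{j+1}\subset\operatorname{range}P_j$. With

$$
G_j=P_j^TH_jP_j,\qquad Z_j=P_j^TP_{j+1},
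$$

the following conditions must hold.

**(H1)** $H_{j+1}\preceq H_j\preceq\theta^2H_{j+1}$.

**(H2)** $\Lambda^{-1}t_j(I-P_jP_j^T)\preceq H_j\preceq3t_jI$.

**(H3)** The order of $G_j$ is $O(\tau\theta^{-j})$. There are matrices $\widehat G_j\simeq G_j$ such that $\widehat G_j$, $Z_j$ and $Z_j^T$ can be applied in $O(\tau\theta^{-j})$ operations. The matrix $\widehat G_J^{-1}$ can be applied in $O(\tau\theta^{-J})$ operations.

The preconditioners are built from the recursion

$$
Y_J=\widehat G_J^{-1},\qquad
\Pi_j=t_{j+1}^{-1}I+Z_jY_{j+1}Z_j^T,\qquad
Y_j=p_j(\Pi_j\widehat G_j)\Pi_j, \tag{2.3}
$$

where the $p_j$ are polynomials. Note that $\Pi_j$ uses the matrices $\widehat G_i$ only for $i>j$.

## 3. Lemmas and a multilevel theorem

The first three lemmas are known.

**Lemma 3.1** (Chebyshev iteration [2, 24]). *Let $H$ and $Y$ be SPD, with $\alpha H^{-1}\preceq Y\preceq\alpha\kappa H^{-1}$ for known $\alpha,\kappa$. For $0<\varepsilon\le1/2$ there is a polynomial $p$ such that*

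$$
(1-\varepsilon)H^{-1}\preceq p(YH)Y\preceq H^{-1}.
$$

*This matrix can be applied with $O(\sqrt\kappa\log(1/\varepsilon))$ vector operations and products with $H$ and $Y$.*

**Lemma 3.2** (approximate partial elimination [7, 13]). *Let $L$ be a grounded Laplacian whose order and number of nonzero entries are at most $m\le N^{O(1)}$. Split its indices into sets $\mathcal I$ and $\partial$, with $L_{\mathcal I\mathcal I}$ nonsingular. A randomized algorithm computes, in $\widetilde O(m)$ operations, a factorization*

$$
\widetilde L=\begin{pmatrix}U^T&0\\V^T&I\end{pmatrix}\begin{pmatrix}I&0\\0&L_\partial\end{pmatrix}\begin{pmatrix}U&V\\0&I\end{pmatrix},\qquad \tfrac12L\preceq\widetilde L\preceq2L. \tag{3.1}
$$

*The matrix $U$ is nonsingular and triangular up to a permutation. The factors have $\widetilde O(m)$ nonzero entries, and $L_\partial$ is a grounded Laplacian with $\widetilde O(|\partial|)$ nonzero entries.*

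The cited results concern Laplacians of connected graphs. To obtain this form, represent the diagonal part by edges to a ground vertex that is not eliminated, treat the components separately, and delete the ground vertex afterwards. Since Schur complements are monotone, $L_\partial$ is within a factor $2$ of the Schur complement of $L$ on $\partial$. For $\partial=\emptyset$, the lemma gives $\widetilde L^{-1}\simeq L^{-1}$ at cost $\widetilde O(m)$.

**Lemma 3.3** (expander decomposition [5]). *Fix $\eta>0$. Let $0<\phi\le1$, and let a graph with $n$ vertices and bounded degrees be given. In $O(n^{1+\eta})$ operations one can partition its vertices so that at most $\phi n$ edges are cut and every part induces a graph of conductance at least $c\phi n^{-\eta}$.*

By Cheeger's inequality, a function $v$ on such a part $Q$, with mean $v_Q$, satisfies

$$
\phi^2\sum_{a\in Q}(v_a-v_Q)^2\le O(n^{2\eta})\sum_{\text{edges }aa'\text{ in }Q}(v_a-v_{a'})^2. \tag{3.2}
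$$

**Lemma 3.4.** (i) *Let $X_1$ and $X_2$ be SPS, with $X_1+X_2$ SPD, and put $W=(X_1+I)^{-1}$. Then*

$$
(X_1+X_2^{[1]})^{-1}=W+W(X_2+X_1^{[1]})^{-1}W .
$$

(ii) *Let $L$ and $X$ be SPD. Put $M=L+FX^{-1}F^T$ and $H=X+F^TL^{-1}F$. Suppose that $M\preceq\chi L$ and $(1-\chi^{-1})H^{-1}\preceq Y\preceq H^{-1}$. Then*

$$
M^{-1}\preceq L^{-1}-L^{-1}FYF^TL^{-1}\preceq2M^{-1}.
$$

*Proof.* Both sides of (i) equal the $(1,1)$ block of the inverse of

$$
\begin{pmatrix}X_1+I&-I\\-I&X_2+I\end{pmatrix}.
$$

For (ii), the Woodbury formula gives $M^{-1}=L^{-1}-L^{-1}FH^{-1}F^TL^{-1}$. The middle matrix in the assertion therefore exceeds $M^{-1}$ by

$$
0\preceq L^{-1}F(H^{-1}-Y)F^TL^{-1}\preceq\chi^{-1}(L^{-1}-M^{-1})\preceq M^{-1}.\qquad\square
$$

**Theorem 3.5.** *For every hierarchy, the polynomials in (2.3) can be chosen so that $Y_j\simeq G_j^{-1}$ and*

$$
(c\Lambda)^{-1}G_j^{-1}\preceq\Pi_j\preceq c\,\theta^2G_j^{-1}. \tag{3.3}
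$$

*The matrix $Y_j$ can be applied in $O(\Lambda^{(J-j)/2}\theta^{1-j}\tau)$ operations.*

*Proof.* We use downward induction. For $j=J$, the assertions about $Y_J$ follow from (H3). Let $j<J$, and write $t=t_{j+1}$ and $H=H_{j+1}$. For $v=P_j\xi$, define

$$
\Phi(v)=\min_{w\in\operatorname{range}P_{j+1}}\{t\|v-w\|^2+\|w\|_H^2\}.
$$

Since $P_jZ_j=P_{j+1}$, carrying out the minimization gives

$$
\Phi(v)=\xi^T\big(t^{-1}I+Z_jG_{j+1}^{-1}Z_j^T\big)^{-1}\xi. \tag{3.4}
$$

For every $w$, the upper bound in (H2) gives $\|v\|_H^2\le6t\|v-w\|^2+2\|w\|_H^2$. Hence $\|v\|_H^2\le6\Phi(v)$.

For $w=P_{j+1}P_{j+1}^Tv$, condition (H2) gives

$$
t\|v-w\|^2\le\Lambda\|v\|_H^2,\qquad \|w\|_H^2\le2\|v\|_H^2+6t\|v-w\|^2.
$$

Hence $\Phi(v)\le9\Lambda\|v\|_H^2$. Together with (H1), these bounds yield

$$
(6\theta^2)^{-1}\|\xi\|_{G_j}^2\le\Phi(v)\le9\Lambda\|\xi\|_{G_j}^2 .
$$

Now (3.4) and $Y_{j+1}\simeq G_{j+1}^{-1}$ imply (3.3).

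Apply Lemma 3.1 to $\widehat G_j$ and $\Pi_j$ with $\varepsilon=1/2$. It gives $Y_j\simeq G_j^{-1}$ in $O(\sqrt\Lambda\,\theta)$ steps. The cost $c_j$ of applying $Y_j$ thus satisfies

$$
c_j=O\big(\sqrt\Lambda\,\theta\,(\tau\theta^{-j}+c_{j+1})\big),
$$

which proves the cost bound. $\square$

## 4. Analysis of the preconditioned system

Throughout this section Assumption 2.1 holds. Fix $0<\delta\le1$ and put

$$
J=\lceil3/\delta\rceil,\qquad \eta=\delta/(3J),\qquad\theta=N^{1/J},\qquad t_j=\theta^{-2j}.
$$

For $t>0$ define

$$
W_t=(\Sigma+tI)^{-1},\qquad L_t=E+\mathcal BW_t\mathcal B^T,\qquad
R_t=\Sigma^{[t]}+t^2W_t\mathcal B^TL_t^{-1}\mathcal BW_t. \tag{4.1}
$$

By (A2) and (A3), $L_t$ is a nonsingular grounded Laplacian.

If $E$ is nonsingular, the Woodbury formula shows that $R_t=(\Sigma+\mathcal B^TE^{-1}\mathcal B)^{[t]}$. The family $R_t$ therefore satisfies the inequalities (2.2). For singular $E$ they follow by replacing $E$ with $E+\epsilon I$ and letting $\epsilon\to0$.

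We take

$$
H_j=T^{[t_j]}+\Gamma^{[t_j]}+R_{t_j}. \tag{4.2}
$$

A null vector of $H_j$ is annihilated by $T$, $\Gamma$ and $\Sigma$, so $H_j$ is SPD by (A1). Condition (H1) and the upper bound in (H2) follow from (2.2).

**Lemma 4.1.** *In $O(N^{1+\eta})$ operations one can construct nested vertex partitions $\mathcal P_0,\dots,\mathcal P_J$ with the following properties.*

(i) *$\mathcal P_0$ consists of single vertices, and $\mathcal P_J$ has one cluster.*

(ii) *$\mathcal P_j$ has $O(N\theta^{-j})$ clusters and cut edges.*

(iii) *If the columns of $P_j$ are the normalized indicators of the clusters of $\mathcal P_j$, one for each field, then* (H2) *holds with $\Lambda=O(N^{2\eta})$.*

*Proof.* For $j=J-1,\dots,1$, apply Lemma 3.3 with $\phi=\theta^{-j}$ to each cluster of $\mathcal P_{j+1}$. The resulting partition cuts at most $N\sum_{i=j}^{J-1}\theta^{-i}\le JN\theta^{-j}$ edges. Since $\mathcal G$ is connected, the number of clusters exceeds the number of cut edges by at most one. This proves (ii), which is immediate for $j=0$ and $j=J$.

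Let $\Delta_j=I-P_jP_j^T$. Summing (3.2) over clusters and fields gives

$$
t_j\|\Delta_jw\|^2\le\Lambda_0\|w\|_T^2,\qquad\Lambda_0=O(N^{2\eta}).
$$

This also holds for $j=0$, because $\Delta_0=0$. For $j=J$ we have $t_J=N^{-2}$, and it follows by summing differences along paths.

For all $v$ and $w$ we therefore have

$$
\sqrt{t_j}\,\|\Delta_jv\|\le\sqrt{\Lambda_0}\,\|w\|_T+\sqrt{t_j}\,\|v-w\|.
$$

By the Cauchy–Schwarz inequality and (2.1), $t_j\Delta_j\preceq(\Lambda_0+1)T^{[t_j]}$. This proves (iii). $\square$

The matrices $G_j$ are generally dense. The next lemma represents them, up to constant factors, on the interfaces between clusters.

**Lemma 4.2.** *After $\widetilde O(N)$ further set-up operations,* (H3) *holds with $\tau=\widetilde O(N)$.*

*Proof.* Fix $j$, and write $t=t_j$, $P=P_j$ and $s=N\theta^{-j}$. The order of $G_j$ is $O(s)$, and $Z_j$ has one nonzero entry per row. With $F=t\mathcal BW_tP$, we have

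$$
G_j=P^T(\Gamma^{[t]}+\Sigma^{[t]})P+P^TT^{[t]}P+F^TL_t^{-1}F. \tag{4.3}
$$

All three terms are SPS, so they may be approximated separately.

*The first term* has one $r\times r$ block per cluster. It is computed exactly in $O(N)$ operations.

*The second term.* Add a hub vertex for each cluster, and join it to every vertex of that cluster by an edge of weight $t$. Consider the Schur complement of the enlarged Laplacian on the hubs. By (2.1), it equals the block of $P^TT^{[t]}P$ for one field, up to the diagonal scaling that normalizes the indicators. Lemma 3.2 approximates it with $\widetilde O(s)$ nonzero entries.

*The third term.* Call an entry of $y$ *interior* to the cluster $Q$ if all vertices within distance $q$ of its vertex lie in $Q$. Let $\mathcal I_Q$ be the set of these entries and $\mathcal I=\bigcup_Q\mathcal I_Q$. Let $\partial$ be the set of remaining entries, and $\partial_Q$ the set of those within distance $q$ of $Q$. Every entry of $\partial$ is within distance $q$ of a cut edge. Since the degrees are bounded,

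$$
|\partial|+\sum_Q|\partial_Q|=O(s). \tag{4.4}
$$

Assign each column of $\mathcal B$ and each diagonal entry of $E$ to the cluster of its vertex. This splits $L_t$ into grounded Laplacians $L^Q$ supported on $\mathcal I_Q\cup\partial_Q$. The block of $L^Q$ on $\mathcal I_Q$ is a principal block of $L_t$, so it is nonsingular.

Apply Lemma 3.2 to each $L^Q$ and add the results. We obtain $\widetilde L\simeq L_t$ in the form (3.1), with three additional properties:

- $U$ is block diagonal over the clusters.
- The rows of $V$ belonging to $Q$ are supported on $\partial_Q$.
- $L_\partial$ is a nonsingular grounded Laplacian with $\widetilde O(s)$ nonzero entries.

Inverting this factorization gives the exact identity

$$
F^T\widetilde L^{-1}F=F_1^TF_1+F_2^TL_\partial^{-1}F_2,\qquad
F_1=U^{-T}F_{\mathcal I},\quad F_2=F_\partial-V^TF_1. \tag{4.5}
$$

The $r$ columns of $F$ belonging to $Q$ are supported on $\mathcal I_Q\cup\partial_Q$. The corresponding columns of $F_1$ are thus supported on $\mathcal I_Q$, and those of $F_2$ on $\partial_Q$. Hence $F_1^TF_1$ has one $r\times r$ block per cluster, and $F_2$ has $O(s)$ nonzero entries by (4.4). Both are formed by $r$ triangular solves per cluster, at a total cost of $\widetilde O(N)$. Finally, replace $L_\partial^{-1}$ in (4.5) by the approximate inverse from Lemma 3.2, which costs $\widetilde O(s)$ to apply.

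The sum $\widehat G_j$ of the three approximations has the required properties. The matrix $\widehat G_J$ has order $r$ and is inverted directly. $\square$

**Theorem 4.3.** *Let Assumption 2.1 hold and fix $0<\delta\le1$. With probability at least $1-1/N$, a set-up of $O(N^{1+\delta})$ operations produces SPD matrices*

$$
M_A\simeq A,\qquad M_D\simeq D,\qquad\widehat{\mathcal S}\simeq\mathcal S,
$$

*represented so that their inverses can be applied in $O(N^{1+\delta})$ operations.*

*For every right-hand side and every $0<\varepsilon\le1/2$, one can then compute $\widetilde u$ with*

$$
\|\widetilde u-u\|_{\mathcal D}\le\varepsilon\|u\|_{\mathcal D},\qquad\mathcal D=\operatorname{diag}(A,\mathcal S,D),
$$

*in $O(N^{1+\delta}\log(1/\varepsilon))$ operations. All constants depend only on $q$ and $\delta$.*

*Proof.* We may take $P_0=I$. Lemmas 4.1 and 4.2 and Theorem 3.5 give $Y_0\simeq H_0^{-1}$, with application cost

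$$
\widetilde O(N^{\eta J}\theta N)=\widetilde O(N^{1+2\delta/3}). \tag{4.6}
$$

Put

$$
T'=T+\Gamma,\qquad W=W_1,\qquad X=T'+\Sigma^{[1]},\qquad F=\mathcal BW.
$$

Since $\|T'\|\le3q$, we have $\mathcal A\simeq\Sigma+(T')^{[1]}$. Lemma 3.4(i) then gives

$$
\mathcal A^{-1}\simeq W+WX^{-1}W. \tag{4.7}
$$

The same lemma, with the roles of $\Sigma$ and $T'$ exchanged, gives

$$
\|X^{-1}\|\le1+c\|\mathcal A^{-1}\|=O(N^q). \tag{4.8}
$$

*The primal blocks.* Run the construction leading to (4.6) with $y$ empty. In that case $H_0\simeq X$, so we obtain $Y'\simeq X^{-1}$. By (4.7), the two diagonal blocks of $W+WY'W$ serve as $M_A^{-1}$ and $M_D^{-1}$.

*The Schur complement.* Let $\widetilde L\simeq L_1$ be the complete factorization from Lemma 3.2. By (4.7),

$$
\mathcal S\simeq\widetilde L+FX^{-1}F^T.
$$

Since $W\preceq I$, we have $FF^T\preceq L_1$. By (4.8), the right-hand side above is at most $\chi\widetilde L$ for a known $\chi$ with $2\le\chi=O(N^q)$.

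The matrix $H=X+F^T\widetilde L^{-1}F$ can be applied exactly in $\widetilde O(N)$ operations. By (4.1), $H\simeq T'+R_1\simeq H_0$. Lemma 3.1, with preconditioner $Y_0$, gives

$$
(1-\chi^{-1})H^{-1}\preceq Y\preceq H^{-1}
$$

in $O(\log N)$ steps. Define

$$
\widehat{\mathcal S}^{-1}=\widetilde L^{-1}-\widetilde L^{-1}FYF^T\widetilde L^{-1}.
$$

Lemma 3.4(ii) shows that $\widehat{\mathcal S}\simeq\mathcal S$. By (4.6), its inverse costs $O(N^{1+\delta})$ to apply.

*The system.* Let $\mathcal C=\mathcal S^{-1/2}\mathcal B\mathcal A^{-1/2}$, so that $\|\mathcal C\|\le1$. Up to a permutation,

$$
\mathcal D^{-1/2}K\mathcal D^{-1/2}=\begin{pmatrix}I&\mathcal C^T\\\mathcal C&\mathcal C\mathcal C^T-I\end{pmatrix}.
$$

By the singular value decomposition, every eigenvalue solves $\lambda^2-\sigma^2\lambda-1=0$ for some $\sigma\in[0,1]$. Its modulus therefore lies between $(\sqrt5-1)/2$ and $(\sqrt5+1)/2$. MINRES with preconditioner $\operatorname{diag}(M_A,\widehat{\mathcal S},M_D)\simeq\mathcal D$ reaches the stated accuracy in $O(\log(1/\varepsilon))$ steps. $\square$

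## 5. Pivots for the inexact block factorization preconditioners

The eight preconditioners of [22] have the form

$$
\begin{pmatrix}I&0&0\\BY_A&I&0\\0&-CW_S&I\end{pmatrix}
\begin{pmatrix}M_A&0&0\\0&-\widehat S&0\\0&0&\widehat M_S\end{pmatrix}
\begin{pmatrix}I&Z_AB^T&0\\0&I&-W_SC^T\\0&0&I\end{pmatrix}, \tag{5.1}
$$

where $Y_A,Z_A\in\{0,M_A^{-1}\}$ and $W_S\in\{0,\widehat S^{-1}\}$. Each requires a bounded number of solves with the three pivots.

**Corollary 5.1.** *Let Assumption 2.1 hold and fix $0<\delta\le1$. Suppose that $S$ in (1.2) is SPD and that $M_S\preceq\chi D$ for a known $\chi\ge2$. A set-up as in Theorem 4.3 gives*

$$
M_A\simeq A,\qquad\widehat S\simeq S,\qquad\widehat M_S\simeq M_S,
$$

*with which the inverse of each matrix (5.1) can be applied in $O(N^{1+\delta}\log\chi)$ operations.*

*Proof.* The system with $C$ replaced by zero satisfies Assumption 2.1, and Theorem 4.3 applied to it gives $\widehat S$.

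For the last pivot, use Lemma 3.4(ii) with

$$
L=M_D,\qquad F=C,\qquad X=E+BM_A^{-1}B^T.
$$

Then $M\simeq M_S$ and $M\preceq c\chi L$. The matrix $H=X+C^TM_D^{-1}C\simeq\mathcal S$ can be applied exactly in $O(N^{1+\delta})$ operations. Lemma 3.1, with preconditioner $\widehat{\mathcal S}^{-1}$, supplies the required $Y$ in $O(\log\chi)$ steps. $\square$

For $E=0$, the pivots in the corollary approximate the exact pivots of [22]. A positive $E$ covers the diagonal shifts used in the experiments there.

Poisson control falls outside Assumption 2.1, because its block $C$ is a Laplacian. Theorem 3.5 nevertheless applies to its last pivot. We use three further known facts.

**(F1)** *Sampling* [6, 23]. Let $G=G'+\sum_ea_ea_e^T$ be SPD of order at most $N$, with $G'$ SPS. The scores $\ell_e=a_e^TG^{-1}a_e$ sum to at most the order of $G$. Keep the terms independently with probabilities $\pi_e\ge\min\{1,c\,\ell_e\log N\}$ and weights $1/\pi_e$, and keep $G'$. With high probability, the result is within a factor $2$ of $G$.

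**(F2)** *Random projection* [10]. With high probability, a scaled Gaussian matrix with $O(\log N)$ rows preserves the squared norms of $N^{O(1)}$ given vectors within a factor $2$.

**(F3)** *Nonequispaced FFT* [8, 18]. A trigonometric polynomial in $d$ variables, with $k$ coefficients indexed by a cube, can be evaluated at $s$ points by a linear algorithm with operator norm error $N^{-a}$. For fixed $a$ and $k,s\le N^{O(1)}$, the algorithm and its transpose cost $\widetilde O(k+s)$.

**Theorem 5.2.** *Fix $d\ge2$ and $0<\delta\le1$. Let $N=n^d$ with $n\ge2$, and let $C$ be the SPD $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,n\}^d$ with unit spacing. Let $A=\beta I$ with $\beta>0$, $B=-I$ and $E=0$. Let $D$ be any grounded Laplacian with $m$ nonzero entries, of arbitrary sizes and positions.*

*With probability at least $1-1/N$, one can set up*

$$
\widehat M_S\simeq M_S=D+\beta C^2
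$$

*and apply its inverse in $O(N^\delta(N+m))$ operations. System (1.1) is then solved to relative accuracy $\varepsilon\le1/2$, in the norm of $\operatorname{diag}(A,S,M_S)$, in $O(N^\delta(N+m)\log(1/\varepsilon))$ operations. The constants depend only on $d$ and $\delta$.*

*Proof.* To construct $\widehat M_S$, we may divide by $\beta$ and assume $\beta=1$. In this proof put

$$
T=C^2,\qquad J=\lceil6/\delta\rceil,\qquad\theta=n^{2/J},\qquad t_j=\theta^{-2j},\qquad H_j=T^{[t_j]}+D^{[t_j]}.
$$

*The hierarchy.* The eigenvectors of $C$ are the sine modes indexed by $a\in\{1,\dots,n\}^d$. Their eigenvalues satisfy $|a|^2/n^2\le\lambda_a\le4d$. Let $P_j$ consist of the normalized modes with $\max_ia_i\le n\theta^{-j/2}$. Since $d\ge2$, there are at most $N\theta^{-j}$ of them.

Every other mode has $\lambda_a^2\ge t_j$. Hence (H1) and (H2) hold with $\Lambda=2$. The matrices $Z_j$ are coordinate inclusions. The matrix $\Theta_j=P_j^TT^{[t_j]}P_j$ is diagonal, and $\Theta_j\succeq\frac12n^{-4}I$.

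*The coarse matrices.* The truncation $D^{[t]}$ is a Schur complement of the grounded Laplacian

$$
\begin{pmatrix}D+tI&-tI\\-tI&tI\end{pmatrix}.
$$

Lemma 3.2 therefore gives $D^{[t_j]}\simeq\sum_eg_eg_e^T$, with $\widetilde O(N)$ vectors $g_e$ that each have at most two nonzero entries. Put $a_e=P_j^Tg_e$ and

$$
G=\Theta_j+\sum_ea_ea_e^T=\Xi\,\Xi^T,\qquad\Xi=(\Theta_j^{1/2},a_1,a_2,\dots).
$$

Then $G\simeq G_j$, and fast sine transforms apply $\Xi$ in $\widetilde O(N)$ operations.

We construct $\widehat G_j$ in the order $j=J,\dots,0$, with $\tau=\widetilde O(\theta^4N)$. At level $J$, the matrix $G$ is a scalar and is computed directly. At a level $j<J$, the matrix $\Pi_j$ is already available. By (3.3),

$$
c^{-1}\ell_e\le\|\Xi^T\Pi_ja_e\|^2\le c\,\theta^4\ell_e,\qquad \ell_e=a_e^TG^{-1}a_e.
$$

As in [23], we estimate all these norms by (F2). This requires applying $P_j\Pi_j\Xi$ to $O(\log N)$ Gaussian vectors and taking inner products with the $g_e$.

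Use the estimates in (F1), raising each probability to at least $1/N$. With high probability, $\widetilde O(\theta^4N\theta^{-j})$ terms are kept. The weighted sum $\widehat D$ of the corresponding $g_eg_e^T$ satisfies

$$
\|\widehat D\|=O(N),\qquad\Theta_j+P_j^T\widehat DP_j\simeq G_j.
$$

Only the rows of $P_j$ in the support of $\widehat D$ are needed. Replace them by the approximation $\widetilde P_j$ from (F3). An inverse polynomial error ensures that

$$
\|\widehat D^{1/2}(\widetilde P_j-P_j)\xi\|\le\tfrac12\|\xi\|_{\Theta_j}\quad\text{for all }\xi.
$$

Thus $\widehat G_j=\Theta_j+\widetilde P_j^T\widehat D\widetilde P_j$ satisfies (H3).

Theorem 3.5 now gives $Y=P_0Y_0P_0^T\simeq H_0^{-1}$ at cost $\widetilde O(\theta^5N)=O(N^{1+\delta})$. The set-up costs $\widetilde O(\theta^5N+m)$.

*The pivot.* Lemmas 3.2 and 3.1 give, at cost $\widetilde O(N+m)$, a matrix $W$ with

$$
(1-n^{-4})(D+I)^{-1}\preceq W\preceq(D+I)^{-1}.
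$$

Put $D'=W^{-1}-I$. Since $T\succeq n^{-4}I$, we have

$$
D\preceq D'\preceq2D+2T,\qquad D^{[1]}\preceq(D')^{[1]}\preceq D^{[1]}+T.
$$

Also $T\simeq T^{[1]}$. Hence $D'+T^{[1]}\simeq M_S$ and $T+(D')^{[1]}\simeq H_0$. By Lemma 3.4(i), we may take $\widehat M_S^{-1}=W+WYW$.

Finally, the eigenvalues of $\operatorname{diag}(A,S,M_S)^{-1}K$ have moduli between $2\cos(3\pi/7)$ and $2\cos(\pi/7)$ [3, 21]. Here $S=\beta^{-1}I$. MINRES with preconditioner $\operatorname{diag}(A,S,\widehat M_S)$ proves the last assertion. $\square$

## 6. Examples

We keep unknowns fixed by Dirichlet conditions as trivial equations, with a unit diagonal entry in $\mathcal A$ and a zero column in $\mathcal B$. Their entries in $\Sigma$ are set to one.

This convention is compatible with (A1). If $v'$ and $v''$ are the free and fixed parts of $v$, then

$$
\big|\,\|v\|_{T+\Gamma}-\|v'\|_{T+\Gamma}\big|\le\sqrt{3q}\,\|v''\|.
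$$

If every field has a fixed entry, summation along paths also gives $\mathcal A\succeq cN^{-2}I$.

**Example 6.1. Stokes–Brinkman flow on a grid domain.** Consider

$$
-\Delta u_i+\sigma_iu_i+\alpha_i\partial_ip=f_i\quad(1\le i\le d),\qquad\sum_i\partial_i(\alpha_iu_i)=g,
$$

with no-slip conditions. Discretize on the staggered (MAC) grid over any finite connected set of cells. The drag $\sigma_i\ge0$ and the aperture $\alpha_i$ may take arbitrary values on each face, and any faces may be closed. The usual equations have $\alpha_i=1$.

Let $\mathcal G$ be the lattice graph on the cells and one surrounding layer. Attach each face to the cell preceding it in its normal direction. Put the first velocity component in $x$ and the others in $z$. After scaling, (A1) and (A2) hold with $\Gamma=0$ and with $q$ depending only on $d$. Deleting one pressure from each connected component of the flow network gives (A3). Theorem 4.3 therefore applies uniformly in the domain and in all $\sigma_i$ and $\alpha_i$.

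**Example 6.2. Unstructured meshes.** Take $\alpha_i=1$, Crouzeix–Raviart velocities and piecewise constant pressures, with no-slip conditions. The vertices of $\mathcal G$ are the mesh faces, and two faces are adjacent if they belong to one simplex.

On a shape-regular simplex of diameter $h$, the Dirichlet energy is equivalent to $h^{d-2}\sum(u_F-u_{F'})^2$. Quadrature at the face barycenters makes the drag term diagonal. The column of $\mathcal B$ for component $i$ on a face $F$ has entries $\pm|F|n_{F,i}$, where $n_F$ is a unit normal.

After one pressure is deleted, Theorem 4.3 applies to every shape-regular triangulation of a planar domain, however graded. It also applies to shape-regular quasi-uniform meshes in three dimensions. An additional SPS drag tensor with arbitrary principal axes and local size $O(h^{-2})$ can be included in $\Gamma$, with all components placed in $x$.

The last result shows that the usual Schur complement approximations cannot give Theorem 4.3. Diagonal matrices and grounded Laplacians have nonpositive off-diagonal entries. So do their Schur complements, which include the matrices $(M^{-1}+L^{-1})^{-1}$ with $M$ positive diagonal and $L$ a nonsingular grounded Laplacian.

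**Proposition 6.3.** *In Example 6.1, take an $n\times n$ square with $n\ge2$, unit spacing, $\alpha_i=1$, $\sigma_1=0$ and $\sigma_2=n^2$. Extend the velocities by zero. Keep all pressures, and let $E$ have a single unit entry at cell $(1,1)$. Then every SPD matrix $M$ with nonpositive off-diagonal entries satisfies*

$$
\frac{\lambda_{\max}(M^{-1}\mathcal S)}{\lambda_{\min}(M^{-1}\mathcal S)}\ge cn^2,
$$

*where $c>0$ is an absolute constant.*

*Proof.* Let $p_{ij}=(-1)^ji$, and let $|p|$ be its entrywise modulus. The sign condition gives $\||p|\|_M\le\|p\|_M$.

Up to a common sign, $B^Tp$ has entries $(-1)^j$ and $B^T|p|$ has entries $1$. For a horizontal velocity $v$,

$$
\Big|\sum_{i,j}(-1)^jv_{ij}\Big|=\frac12\Big|\sum_{i=1}^{n-1}\sum_{j=0}^n(-1)^j(v_{ij}-v_{i,j+1})\Big|\le\frac n2\|v\|_A.
$$

Also $\|Cp\|^2\le4n^4$ and $D\succeq n^2I$. Hence

$$
\|p\|_{\mathcal S}^2\le1+n^2/4+4n^2.
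$$

Now take $v_{ij}=\min\{i,n-i,j,n+1-j\}$. Then $\sum v_{ij}\ge cn^3$ and $\|v\|_A^2=O(n^2)$, so

$$
\||p|\|_{\mathcal S}^2\ge\Big(\sum v_{ij}\Big)^2\Big/\|v\|_A^2\ge cn^4.
$$

Comparing the generalized Rayleigh quotients at $|p|$ and $p$ proves the assertion. $\square$

## 7. Conclusions

For the systems of Assumption 2.1 and Theorem 5.2, spectrally equivalent Schur complement approximations can be set up and inverted at almost linear cost. The systems themselves can then be solved with an additional factor $\log(1/\varepsilon)$. For the first class, the result holds on every graph of bounded degree. It includes flow problems for which every symmetric M-matrix preconditioner leaves a condition number at least of order $N$.

The cost bounds have exponent $1+\delta$, with constants that grow as $\delta$ decreases. We have not analyzed rounding errors or carried out numerical experiments. The results do not cover unbounded viscosity contrast, convection, or the $Q_2$–$Q_1$ element tested in [22], whose divergence matrix is not an incidence matrix. It remains open whether $N^\delta$ can be replaced by a power of $\log N$ throughout these two classes.
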